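# Constant-Time Minibatch Gibbs Sampling and the Cost of Frustration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatching lets a Gibbs sampler skip most of the factors next to a variable, but the known general guarantees need batches of size $L^2$, where $L$ is the local maximum energy. We show that this cost is caused by frustration. We give an algorithm that reproduces the lazy Gibbs chain exactly. On every ferromagnetic Ising model, whatever the graph, couplings and nonnegative fields, it takes $O(1)$ expected time per iteration, both in equilibrium and from the all-plus state. On any binary factor graph whose non-ferromagnetic factors carry energy $f$ per variable, its equilibrium cost is $O(1+L\sqrt f+Lf)$, and we prove a matching lower bound for memoryless reversible samplers. For ferromagnetic Potts models with $D$ values, a second algorithm has equilibrium cost $O(\log^2(DL))$ and keeps a constant fraction of the spectral gap.

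## 1 Introduction

Gibbs sampling explores a graphical model one variable at a time, and each update reads every factor that touches the variable. With $D$ values per variable and maximum degree $\Delta$, this takes $O(D\Delta)$ time. De Sa, Chen and Wong [3] proposed reading a random minibatch of factors instead, and showed that this need not bias the chain. Their approach led to Poisson-Gibbs [18], which costs $O(DL^2)$ per iteration, where $L$ bounds the total energy of the factors at one variable.

This is a gain only when $L^2\ll\Delta$, and the square looks unavoidable. Estimating a sum of size $L$ to constant accuracy takes $L^2$ samples, and a quadratic lower bound is known for a single worst-case decision [17].

A sampler, however, only faces the decisions that its own chain generates. An update is expensive when large opposing terms nearly cancel, so the real cost of minibatching depends on how often a model can arrange such a cancellation. We find that a ferromagnet cannot do so often: if many variables had large, balanced inputs, they would align one another and destroy the balance. Our contributions, summarized in Table 1, are as follows.

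- We introduce *Walk-Gibbs*, an exact implementation of lazy Gibbs sampling whose cost is bounded by an absolute constant on all ferromagnetic Ising models.
- We determine, up to constants, the optimal cost on binary models as a function of their energy and frustration. Walk-Gibbs attains it without tuning.
- We introduce *Pilot-Gibbs*, which reduces the cost on ferromagnetic Potts models to $O(\log^2(DL))$.

**Table 1.** Cost per iteration, with spectral gap within a constant factor of Gibbs sampling. The last three rows are equilibrium costs. The $O(1)$ bound for Walk-Gibbs also holds at every step from the all-plus state.

| Algorithm | Cost | Models |
|---|---|---|
| Gibbs sampling | $O(D\Delta)$ | all |
| MGPMH [3] | $O(DL^2+\Delta)$ | all |
| Poisson-Gibbs [18] | $O(DL^2)$ | all |
| Anari et al. [1] | $O(1)$ | Ising, tree uniqueness regime |
| Walk-Gibbs | $O(1)$ | all ferromagnetic Ising |
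| Walk-Gibbs | $O(1+L\sqrt f+Lf)$ | all binary (tight) |
| Pilot-Gibbs | $O(\log^2(DL))$ | all ferromagnetic Potts |

### 1.1 Background and Definitions

A factor graph on $n$ variables with values in $\{1,\dots,D\}$ defines
$$\pi(x)\propto e^{\zeta(x)},\qquad \zeta(x)=\sum_{\phi}\phi(x),\qquad 0\le\phi\le M_\phi .$$
Let $A[i]$ be the set of factors that depend on variable $i$. Constant factors are dropped. Gibbs sampling picks $i$ uniformly and resamples $x_i$ from its conditional law, and we write $\gamma$ for its spectral gap. *Lazy* Gibbs sampling does this with probability $1/2$ and otherwise stays put, so its gap is $\gamma/2$. When $D=2$ we call the values $\pm1$.

**Definition 1 (Local energy).** Let $L_i=\sum_{\phi\in A[i]}M_\phi$ and $L=\max(1,L_1,\dots,L_n)$.

**Definition 2 (Frustration).** A factor is *ferromagnetic* if it equals $M_\phi\mathbf 1[x_i=x_j]$ or $M_\phi\mathbf 1[x_i=1]$. A model with only such factors is a *ferromagnetic Potts model*, or a *ferromagnetic Ising model* if $D=2$. For any binary model, let $F_i$ be the sum of $M_\phi$ over the factors in $A[i]$ that are not ferromagnetic. The *frustration* $f$ is the minimum of $\frac1n\sum_iF_i$ over all ways of relabeling the two values of each variable.

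The non-ferromagnetic factors are arbitrary, and $0\le f\le L$.

As in [3, 18], evaluating a factor takes unit time, and so does drawing $\phi\in A[i]$ with probability $M_\phi/L_i$. Alias tables, built once in linear time, provide such draws. Real arithmetic also has unit cost. Updates with $L_i=0$ are trivial, and we omit them from the algorithms.

The *cost* of an iteration is its expected running time, averaged over the current state, the index $i$ and the algorithm's randomness. The *equilibrium cost* is the cost when the state has law $\pi$. By the ergodic theorem, it is also the long-run average time per iteration from any initial state. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.2 Related Work

The closest general results are [3] and [18], and the last step of Pilot-Gibbs uses the auxiliary variables of [18]. Zhang, Cooper and De Sa [17] prove a quadratic lower bound for stateless minibatch Metropolis–Hastings, and observe that beating it requires either memory or more structure.

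Anari et al. [1] use Bernoulli factories to implement Ising updates in $O(1)$ time in the tree uniqueness regime, where the couplings at each vertex have bounded total weight. Clock Monte Carlo [12] also achieves constant cost with constant slowdown when that weight is bounded. Theorem 2 needs no such bound. Feng, Guo and Zhang [5] handle dense zero-field ferromagnets by sparsifying the graph, which changes the target slightly, and then running a different chain.

Adapting the batch size to the difficulty of a decision is the idea behind the approximate tests of [2, 11]. Bernoulli factories for logistic acceptance probabilities appear in [7, 16], and one move of our walk is the two-coin algorithm of [7].

Our analysis uses classical correlation inequalities [6, 8, 10], the Edwards–Sokal expansion [4], and an observation of Peres and Winkler [14] on increasing densities. Inequality (2) below runs opposite to Simon's inequality [15]. It follows quickly from [8], and we claim no priority for it. The lower bound uses a Cauchy–Schwarz argument for decision trees in the style of O'Donnell and Servedio [13].

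## 2 Walk-Gibbs

Consider any binary model. Let $x^i$ be $x$ with variable $i$ flipped, and define the *margin* $g_i=\zeta(x)-\zeta(x^i)\in[-L_i,L_i]$. A Gibbs update flips $x_i$ with probability $1/(1+e^{g_i})$. We build a coin with half this probability from three tools.

- A **probe** draws $\phi\in A[i]$ and returns $1$ with probability $\frac12+\frac{\phi(x^i)-\phi(x)}{2M_\phi}$, and $0$ otherwise.
- A **walk** starts at $0$ and ends on reaching $\pm K$, where $K=\max(1,\lfloor L_i\rfloor)$. Each step draws a fair bit and $\mathrm{Poisson}(L_i/K)$ probes. If no probe differs from the bit, the walk moves by $+1$ for bit $1$ and by $-1$ for bit $0$. Otherwise it stays.
- A **doubler** turns flips of a coin with unknown bias $z\le1/e$ into one flip with bias $2z$. Huber [9] produces bias $Cz$, whenever $Cz\le1-\varepsilon$, from at most $9.5\,C/\varepsilon$ flips in expectation.

A walk ends at $+K$ with exactly the Gibbs flip probability, but it always takes at least $K$ steps. Algorithm 1 abandons most unpromising walks at once. It then corrects the resulting bias, paying for the correction only when a flip is about to happen.

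> **Algorithm 1: Walk-Gibbs (one iteration)**
>
> 1. Sample $i$ uniformly and draw two probes.
> 2. Run a walk. If both probes were $0$, abandon the walk as soon as it visits $-1$.
> 3. If the walk did not reach $+K$, keep $x$ and stop.
> 4. Define a coin as follows: draw two fresh probes and a fresh, complete walk, and report heads if both probes are $0$ and the walk visits both $+1$ and $-1$.
> 5. Sample $k\ge0$ with probability $2^{-k-1}$. Run the doubler on this coin $k$ times independently. If no run gives tails, flip $x_i$.

**Theorem 1.** *On every binary factor graph, Walk-Gibbs has exactly the transition matrix of lazy Gibbs sampling. Given $x$ and $i$, its expected running time is $O(1+c_i(x))$, where*
$$c_i(x)=\frac{L_i\,(L_i-g_i)}{1+|g_i|}\le 2L_i^2 .$$

So the convergence rate is settled, and it remains to bound the average of $c_i$. Our main result does this without any assumption on degrees or energies.

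**Theorem 2.** *Run Walk-Gibbs on any ferromagnetic Ising model, starting from the all-plus state, from $\pi$, or from any law whose density with respect to $\pi$ is increasing. Then every iteration has cost $O(1)$.*

In particular, $T$ iterations from the all-plus state take expected time $O(n+T)$. Every mixing time bound for these models therefore becomes a running time bound, and the number of edges enters only through the alias tables. For equal couplings stored in adjacency arrays, the tables are not needed.

**Why ferromagnets are cheap.** Add a vertex $0$, and replace each factor $M_\phi\mathbf 1[x_i=1]$ by $M_\phi\mathbf 1[x_i=x_0]$. Let $w_{ij}$ be the total weight joining $i$ and $j$ in $V=\{0,\dots,n\}$, with $w_{ii}=0$, and let $N=n+1$. Then $\pi$ is the zero-field model
$$\pi_0(x)\propto\exp\Big(\tfrac12\sum_{i<j}w_{ij}x_ix_j\Big)$$
conditioned on $x_0=1$. Write $\langle\cdot\rangle$ for expectation under $\pi_0$, and set
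$$h_i=\sum_jw_{ij}x_j,\quad \ell_i=\sum_jw_{ij},\quad G_{ij}=\langle x_ix_j\rangle,\quad \mu_i=\langle x_ih_i\rangle,\quad a_i=\ell_i-\mu_i .$$
For $i\ge1$ we have $L_i=\ell_i$ and $g_i=x_ih_i$, so $\mu_i$ is the mean margin. We use three classical facts about ferromagnetic Ising models.

- *Griffiths* [10]: in zero field, every product of spins has nonnegative mean. Hence $0\le\mu_i\le\ell_i$.
- *FKG* [6]: increasing functions are positively correlated, also after fixing some spins.
- *GHS* [8]: if a zero-field model is tilted by $\exp(s\sum_jb_jx_j)$ with all $b_j\ge0$, then the mean of each spin is concave in $s\ge0$.

**Lemma 1.** *For all $y\in\mathbb R^V$, we have $\sum_{i,j}w_{ij}y_iy_j\le\sum_i(2+\mu_i)y_i^2$. Consequently*
$$\sum_i\frac{\ell_i\,a_i}{2+\mu_i}\le 6N. \tag{1}$$

*Proof.* Fix $i\ne k$. Delete vertex $i$, tilt by $e^{sh_i/2}$, and let $m(s)$ be the mean of $x_k$. At $s=1$ this is $\pi_0$ conditioned on $x_i=1$. By spin-flip symmetry,
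$$m(0)=0,\qquad m(1)=G_{ik},\qquad m'(1)=\tfrac12\sum_jw_{ij}(G_{jk}-G_{ij}G_{ik}).$$
GHS gives $m'(1)\le m(1)$, that is,
$$\sum_jw_{ij}G_{jk}\le(2+\mu_i)G_{ik}. \tag{2}$$
This also holds for $k=i$, where the left side is $\mu_i$. Summing over $k$, the numbers $\chi_i=\sum_kG_{ik}\ge1$ satisfy $\sum_jw_{ij}\chi_j\le(2+\mu_i)\chi_i$. The first claim now follows from $2y_iy_j\le y_i^2\chi_j/\chi_i+y_j^2\chi_i/\chi_j$.

Taking $y_i=1$ gives $\sum a_i\le2N$. Next take $y_i=1+b_i$ with $b_i=a_i/(2+\mu_i)\le a_i/2$, and discard the term $\sum w_{ij}b_ib_j\ge0$. This gives
$$\sum a_ib_i\le 2N-\sum a_i+4\sum b_i\le4N.$$
Finally, $\ell_ia_i/(2+\mu_i)\le a_i+a_ib_i$. ∎

Inequality (1) is the bound we want on $\sum_ic_i$, with each margin replaced by its mean. The next lemma shows that margins rarely fall far below their means, even jointly.

**Lemma 2.** *For every $U\subseteq V$,*
$$\Big\langle\exp\Big(-\tfrac14\sum_{i\in U}x_ih_i\Big)\Big\rangle\le\prod_{i\in U}2e^{-3\mu_i/16}.$$

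**An example.** Join $k\le m$ hubs to the same $m^2$ leaves, with weights $2/m$. When $k=1$, updating the hub requires $\Omega(m^2)=\Omega(L^2)$ reads, as the proof of Theorem 4 shows. This is affordable because the hub is one variable among $m^2+1$. If $k$ hubs were all this expensive, the average cost would be of order $k$. But Lemma 1 gives $(2+\mu_{\rm hub})(2+\mu_{\rm leaf})\ge4k$, and $\mu_{\rm leaf}\le2$, so $\mu_{\rm hub}\ge k-2$. Adding hubs makes each of them proportionally easier to update.

## 3 Walk-Gibbs on Frustrated Models

Most models used for inference are not purely ferromagnetic. The cost of Walk-Gibbs rises gradually as other factors are added.

**Theorem 3.** *On every binary factor graph, the equilibrium cost of Walk-Gibbs is*
$$O\big(1+L\sqrt f+Lf\big).$$
*From any initial law $\nu_0$, the same bound holds at every iteration with $f$ replaced by $\bar f=f+\mathrm{KL}(\nu_0\|\pi)/n$.*

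The algorithm needs neither $f$ nor the relabeling that attains it. Its cost is constant up to $f=1/L^2$, and reaches $L^2$ only when $f$ is of order $L$. For example, a ferromagnetic prior combined with bounded evidence of either sign at each variable has $f=O(1)$, so its cost is $O(L)$.

**Optimality.** Both nonconstant terms are necessary, even for samplers designed for a single model.

**Definition 3.** A *memoryless sampler* picks $i$ uniformly, adaptively reads variables of the current state, and then decides whether to flip $x_i$. It may use any precomputed information about the model, but keeps nothing except the state between iterations. It is charged $1$ plus the number of variables read. For $0<\kappa\le1$, it is *$\kappa$-efficient* if it is reversible for $\pi$ and, in equilibrium, flips each variable at least $\kappa$ times as often as Gibbs sampling does.

Walk-Gibbs is memoryless and $\frac12$-efficient.

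**Theorem 4.** *For all $L_*\ge1$ and $0\le f_*\le L_*$, there is a binary model with pairwise factors, $L\le L_*$ and $f\le f_*$, on which every $\kappa$-efficient memoryless sampler has equilibrium cost $\Omega\big(\kappa(1+L_*\sqrt{f_*}+L_*f_*)\big)$.*

The term $L\sqrt f$ comes from the hub example, with just enough repulsion between the hubs to stop them from aligning.

## 4 Pilot-Gibbs

We now turn to ferromagnetic Potts models. Here GHS is unavailable, and we also want to avoid looping over the $D$ values.

Fix $i$, and let $W_u$ be the total weight of the factors in $A[i]$ that would be satisfied by $x_i=u$. Then $\sum_uW_u=L_i$, and the conditional law of $x_i$ is $p(u)\propto e^{W_u}$. The routine $\mathrm{Tally}(t)$ draws $\mathrm{Poisson}(tL_i)$ factors and counts how many favor each value. It returns independent counts $s_u\sim\mathrm{Poisson}(tW_u)$, stored sparsely, in expected time $O(1+tL_i)$.

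Algorithm 2 first runs a pilot that never looks at $x_i$. The pilot either finds a dominant value or chooses a sufficient batch size. Because it ignores $x_i$, its mistakes cannot bias the chain.

> **Algorithm 2: Pilot-Gibbs (one iteration)**
>
> 1. Sample $i$ uniformly. Set $\Lambda=\log(12DL^3)$, $t=1/L_i$, and (implicitly) $\varepsilon_u=1$ for all $u$.
> 2. While $t<L_i$:
>    - Draw $s=\mathrm{Tally}(t)$, and let $c$ be the first value with the largest count.
>    - Write $W_u^{\pm}=\big[(\sqrt{s_u}\pm\sqrt\Lambda)_+\big]^2/t$.
>    - If $W_c^-\ge\Lambda+\max_{u\ne c}W_u^+$, set $\varepsilon_c=L^{-2}$ and $t=L$, and leave the loop. Call this outcome *settled*.
>    - If $W_c^+\le t$, leave the loop. Otherwise double $t$.
> 3. With probability $1-\varepsilon_{x_i}$, keep $x$ and stop.
> 4. Draw a fresh $s=\mathrm{Tally}(t)$. Add to $s_{x_i}$ the count of the value $x_i$ in an independent $\mathrm{Tally}(1)$.
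> 5. Set $x_i=u$ with probability proportional to $\varepsilon_u(1+1/t)^{s_u}$.

All values with $s_u=0$ and $\varepsilon_u=1$ are handled as one group. A uniform member of the group is found by rejection if the group contains at least half of the values, and by enumeration otherwise. So each step takes expected time proportional to one plus the size of its tallies.

**Theorem 5.** *Pilot-Gibbs is reversible with stationary distribution $\pi$. Each off-diagonal transition probability is at least $1/(4e)$ times that of Gibbs sampling, so its spectral gap is at least $\gamma/(4e)$.*

**Theorem 6.** *On every ferromagnetic Potts model, the equilibrium cost of Pilot-Gibbs is $O(\log^2(DL))$.*

## 5 Conclusion

The quadratic cost of minibatch Gibbs sampling requires frustration as well as high energy. Ferromagnetic Ising models can be updated exactly in constant expected time, ferromagnetic Potts models admit unbiased updates in polylogarithmic time, and the optimal memoryless cost on binary models is $\Theta(1+L\sqrt f+Lf)$. These results concern the cost of an iteration, and they do not speed up a slowly mixing chain. We leave open whether the logarithms in Theorem 6 are needed, whether that theorem holds at every step from a monochromatic start, and whether memory can beat Theorem 4.

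## Appendix A: Proofs

### Proof of Theorem 1

Fix $x$ and $i$. Write $g=g_i$, $p=1/(1+e^g)$ and $\lambda=L_i/K<2$. Note that $\lambda\ge1$ if $K\ge2$. A probe returns $1$ with probability $r=(L_i-g)/(2L_i)$.

A step of the walk moves up with probability $\frac12e^{-\lambda(1-r)}$ and down with probability $\frac12e^{-\lambda r}$. These sum to at least $e^{-\lambda/2}\ge1/e$, so each move takes $O(1)$ expected time. Their ratio is $\rho=e^{-\lambda(1-2r)}=e^{-g/K}$.

*Exactness.* Put $S=1+\rho+\dots+\rho^K$. By the gambler's ruin formula, a complete walk

- ends at $K$ with probability $\rho^K/(1+\rho^K)=p$,
- reaches $K$ before $-1$ with probability $\rho^K/S$,
- reaches $-K$ before $+1$ with probability $1/S$.

So $\beta=(1+\rho^K)/S$ is the probability that it does not visit both $\pm1$, and $\rho^K/S=\beta p$. The coin in step 4 therefore has bias $z=(1-r)^2(1-\beta)$, and the algorithm passes step 3 with probability $p(1-z)$.

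We check that $z\le1/e$. If $K=1$ then $z=0$, and if $r\ge1/2$ then $z\le1/4$. Otherwise $\rho<1$ and $\lambda\ge1$. Then $\beta\ge1-\rho$, so $z\le e^{-2r}e^{-(1-2r)}=1/e$.

Hence the doubler applies, and step 5 accepts with probability $\sum_k2^{-k-1}(2z)^k=1/(2(1-z))$. The overall flip probability is $p/2$.

*Running time.* The drift per move is $-\tanh(g/2K)$. By Wald's identity, the expected number of moves in a complete walk is
$$\tau=\frac{K\tanh(|g|/2)}{\tanh(|g|/2K)}=O\Big(1+\frac{L_i^2}{1+|g|}\Big),$$
with $\tau=K^2$ if $g=0$. Here we used $|g|/2K\le1$. Step 2 takes expected time $O(\tau)$, and so does step 5 when it is reached. If $r>1/4$, the total is $O(r\tau)$.

If $r\le1/4$, then $g\ge L_i/2$, and there are three contributions.

- With probability at most $2r$, one of the first two probes is $1$. This contributes $O(r\tau)$.
- Otherwise the walk stops at $-1$ or $K$. It makes one move if $K=1$, and has drift at most $-\tanh(1/4)$ if $K\ge2$. This contributes $O(1)$.
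- Step 5 is reached with probability at most $p\le e^{-L_i/2}$. This contributes $O(e^{-L_i/2}\tau)=O(1)$.

In both cases the time is $O(1+r\tau)=O(1+c_i(x))$. ∎

### Proof of Lemma 2

Let $\mathbf E'$ denote expectation in the zero-field model with $U$ deleted. For $\sigma\in\{\pm1\}^U$, set
$$H_\sigma=\tfrac12\sum_{i\in U,\,j\notin U}w_{ij}\sigma_ix_j,\qquad I_\sigma=\tfrac14\sum_{i,j\in U}w_{ij}\sigma_i\sigma_j .$$
When $x_U=\sigma$, we have $\frac14\sum_{i\in U}x_ih_i=H_\sigma/2+I_\sigma$. Expanding the exponential and applying Griffiths' inequality gives $\mathbf E'e^{H_\sigma/2}\le\mathbf E'e^{H_+/2}$, where $+$ is the all-plus assignment. With $\psi(s)=\log\mathbf E'e^{sH_+}$, the quantity to be bounded is therefore
$$\frac{\sum_\sigma\mathbf E'e^{H_\sigma/2}}{\sum_\sigma e^{I_\sigma}\mathbf E'e^{H_\sigma}}\le2^{|U|}\exp\big(\psi(\tfrac12)-\psi(1)-I_+\big).$$

By GHS, $\psi'$ is concave, and $\psi'(0)=0$. Thus $\psi'(s)\ge s\psi'(1)$ on $[0,1]$, and $\psi(1)-\psi(\frac12)\ge\frac38\psi'(1)$.

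By FKG, $\langle x_j\mid x_U=+\rangle\ge\langle x_j\mid x_i=1\rangle=G_{ij}$ for $i\in U$. Hence $\psi'(1)\ge\frac12\sum_{i\in U,j\notin U}w_{ij}G_{ij}$. Also $I_+\ge\frac3{16}\sum_{i,j\in U}w_{ij}G_{ij}$. Together these show that the exponent is at most $-\frac3{16}\sum_{i\in U}\mu_i$. ∎

### Proof of Theorem 2

We first record two consequences of (1). Let $\mathcal T=\{i:\mu_i\le\ell_i/2\}$. Then
$$\sum_{i\in\mathcal T}\frac{\ell_i^2}{2+\mu_i}\le12N,\qquad \sum_i\ell_i^2e^{-\mu_i/16}=O(N). \tag{3}$$
The first holds because $a_i\ge\ell_i/2$ on $\mathcal T$. It implies the second for the terms in $\mathcal T$, and every other term is bounded because $\ell_i<2\mu_i$.

By reversibility, the density of the chain's law with respect to $\pi$ evolves by applying the transition operator. This operator preserves increasing functions, so the density stays increasing [14]. The point mass at the all-plus state has an increasing density.

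Fix an iteration, and append $x_0=1$ to the state. The resulting law $\nu$ has an increasing density with respect to $\pi_0$. By FKG, for every vertex $j$ and every decreasing function $u\ge0$,
$$\mathbf E_\nu\big[u\,\mathbf 1[x_j=1]\big]\le\langle u\mid x_j=1\rangle. \tag{4}$$

Taking $u=\mathbf 1[x_i=-1]$ gives $\nu(x_i=-1,x_j=1)\le(1-G_{ij})/2$. The same holds with $i$ and $j$ exchanged, so $\mathbf E_\nu[\ell_i-g_i]\le2a_i$.

Next, let $y$ be any assignment to the vertices other than $i$. Since the density is increasing, $\nu(x_i=-1,y)\le e^{-h_i}\nu(x_i=1,y)$, and equality holds for $\pi_0$. By (4) and Lemma 2,
$$\mathbf E_\nu e^{-g_i/4}\le\big\langle e^{-h_i/4}+e^{-3h_i/4}\,\big|\,x_i=1\big\rangle=2\langle e^{-x_ih_i/4}\rangle\le4e^{-3\mu_i/16}.$$
Thus $\nu(g_i<\mu_i/4)\le4e^{-\mu_i/8}$. Splitting on this event gives
$$\mathbf E_\nu c_i\le\frac{2\ell_ia_i}{1+\mu_i/4}+8\ell_i^2e^{-\mu_i/8}.$$
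By (1) and (3), the sum over $i$ is $O(n)$. The index $i$ is uniform and independent of the state, so Theorem 1 finishes the proof. ∎

### Proof of Theorem 3

Relabel the values so that $\sum_iF_i=nf$. Let $\pi'$ be the model formed by the ferromagnetic factors alone, and define $\pi_0,h_i,\ell_i,\mu_i,\mathcal T$ from it. Then
$$L_i=\ell_i+F_i,\qquad g_i\ge x_ih_i-F_i,\qquad \pi\le e^{nf}\pi'.$$
Relative entropy to $\pi$ does not increase along the chain. So at any iteration, the law of the state has relative entropy at most $n\bar f$ to $\pi'$.

Append $x_0=1$ and multiply the whole vector by a uniform sign. This preserves every $x_ih_i$ and maps $\pi'$ to $\pi_0$. We may therefore compute expectations of functions of the $x_ih_i$ under a law $\nu$ with $\mathrm{KL}(\nu\|\pi_0)\le n\bar f$.

Fix $0<\theta\le1/(32L)$. We split the indices $1,\dots,n$ into four classes.

*(a) Indices with $F_i>\theta\ell_i^2$.* Here $L_i^2\le2F_i/\theta+2LF_i\le4F_i/\theta$, so these contribute $O(nf/\theta)$ to $\sum_ic_i$. All other indices have $L_i\le2\ell_i$, and hence $c_i\le8\ell_i^2$.

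*(b) Other indices with $\mu_i\le16\theta\ell_i^2$.* These lie in $\mathcal T$ and have $2+\mu_i\le2+16\theta L^2$. By (3), they contribute $O(n+n\theta L^2)$.

Let $\mathcal R$ be the deterministic set of remaining indices. On $\mathcal R$ we have $F_i\le\theta\ell_i^2<\mu_i/16$.

*(c) The random set $B=\{i\in\mathcal R:x_ih_i<\mu_i/4\}$.* Lemma 2 and Markov's inequality give $\pi_0(U\subseteq B)\le\prod_{i\in U}2e^{-\mu_i/8}$. Also $e^{\theta\ell_i^2}-1\le\theta\ell_i^2e^{\mu_i/16}$ on $\mathcal R$. Therefore
$$\Big\langle e^{\theta\sum_{i\in B}\ell_i^2}\Big\rangle=\sum_{U\subseteq\mathcal R}\pi_0(U\subseteq B)\prod_{i\in U}\big(e^{\theta\ell_i^2}-1\big)\le\exp\Big(2\theta\sum_i\ell_i^2e^{-\mu_i/16}\Big)=e^{O(\theta n)} .$$
The entropy inequality $\mathbf E_\nu X\le\mathrm{KL}(\nu\|\pi_0)+\log\langle e^X\rangle$ bounds the expected contribution of $B$ by $O(n+n\bar f/\theta)$.

*(d) Indices in $\mathcal R\setminus B$.* Here $g_i\ge\mu_i/8$. Those in $\mathcal T$ have $c_i\le8\ell_i^2/(1+\mu_i/8)$, and contribute $O(n)$ by (3). The others have $\ell_i<2\mu_i$, so
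$$c_i\le32(\ell_i-x_ih_i+2F_i).$$
Let $v(x)=\sum_{i<j}w_{ij}\mathbf 1[x_i\ne x_j]$. Then $\sum_{i\in V}(\ell_i-x_ih_i)=4v(x)$ and $\pi_0(x)\le e^{-v(x)}$. The latter gives $\mathbf E_\nu v\le\mathrm{KL}(\nu\|\pi_0)+N\log2$. So this class contributes $O(n+n\bar f)$ in expectation.

Altogether the cost is $O(1+\theta L^2+\bar f/\theta)$. Taking $\theta=\min(1,\sqrt{\bar f}+1/L)/(32L)$ gives the theorem. ∎

### Proof of Theorem 4

The cost is always at least $1$, so we may assume $L_*\ge4$. Let $m$ be the largest power of two with $4m\le L_*$. We use models with hubs $x_1,\dots,x_k$, leaves $y_1,\dots,y_{m^2}$, possibly some isolated variables, and energy
$$\frac1m\sum_{i,j}\sigma_{ij}x_iy_j+\zeta_{\rm hub}(x),\qquad\sigma_{ij}\in\{\pm1\},$$
up to an additive constant. Each hub–leaf factor has $M_\phi=2/m$. For a hub $i$, put $b_j=\frac1m\sum_{i'\ne i}\sigma_{i'j}x_{i'}$. Our models will satisfy:

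- (i) $\sum_jb_j^2\le m^2$ for every hub and every state;
- (ii) the average of $\mathbf E_\pi g_i$ over the hubs is at most $2$.

*Each hub flip costs $\Omega(m^2)$ reads.* Consider an update of hub $i$ in equilibrium, and condition throughout on the other hubs and the isolated variables. Given $x_i$, the leaves are independent with means $\tanh(b_j+x_i\sigma_{ij}/m)$. Let $Y=\frac1m\sum_j\sigma_{ij}y_j$. By (i), at least three quarters of the leaves have $|b_j|\le2$, so
$$\delta:=\mathbf E[Y\mid x_i=1]-\mathbf E[Y\mid x_i=-1]=\frac1m\sum_j\big(\tanh(b_j+\tfrac1m)-\tanh(b_j-\tfrac1m)\big)\ge\frac{3}{2\cosh^23}.$$

Let $R$ be the number of distinct leaves read, let $q$ be the probability of a flip, and set
$$Z=\frac1m\sum_{j\text{ read}}\sigma_{ij}\big(y_j-\mathbf E[y_j\mid x_i]\big).$$
Given $x_i$, this is the final value of a martingale, so $\mathbf EZ^2\le\mathbf ER/m^2$. Unread leaves keep their conditional law given the transcript. Hence
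$$\mathbf E[x_iZ\,\mathbf 1_{\rm flip}]=\mathbf E\big[x_i(Y-\mathbf E[Y\mid x_i])\mathbf 1_{\rm flip}\big].$$

By detailed balance, $\Pr(x_i=1,y,\text{flip})=\Pr(x_i=-1,y,\text{flip})$ for every $y$. So the right side equals $-q\delta/2$. Cauchy–Schwarz gives $q^2\delta^2/4\le q\,\mathbf ER/m^2$, that is, $\mathbf ER=\Omega(m^2q)$. This bound is linear in $q$, so it survives removing the conditioning.

*Hubs flip often.* We have $\mathbf E_\pi e^{-g_i}=1$, so $\mathbf E_\pi(g_i)_+\le\mathbf E_\pi g_i+1$. A Gibbs update flips with probability at least $\frac12e^{-(g_i)_+}$. By (ii) and Jensen's inequality, the average flip probability of a hub is at least $e^{-3}/2$. A $\kappa$-efficient sampler therefore has equilibrium cost
$$\Omega(\kappa km^2/n). \tag{5}$$

*The case $f_*\le2$.* Take $k=\lfloor m\sqrt{f_*/2}\rfloor$. If $k=0$, the claimed bound is of constant order and there is nothing to prove. Otherwise take $\sigma_{ij}=1$, $\zeta_{\rm hub}=-\sum_{i<i'}x_ix_{i'}$, and no isolated variables. Then $L\le4m$, $n\le2m^2$ and $f\le2k^2/m^2\le f_*$.

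Condition (i) holds because $k\le m$. For (ii), let $S=\sum_ix_i$. Then $\sum_ig_i=2(SY-S^2+k)$, and $\mathbf E[SY\mid x]=Sm\tanh(S/m)\le S^2$. Now (5) gives $\Omega(\kappa k)=\Omega(\kappa L_*\sqrt{f_*})$, which suffices in this range.

*The case $f_*>2$.* Take $k=m^2$ and $\zeta_{\rm hub}=0$, and let $\sigma$ be a Hadamard matrix. Orthogonality gives $\sum_jb_j^2=k-1$ and $\sum_ig_i=\frac2mx^{\top}\sigma y\le2k$, so (i) and (ii) hold. Here $L=2m$ and $\sum_iF_i\le4m^3$.

Add isolated variables until $n=\max(2m^2,\lceil4m^3/f_*\rceil)$. Then $f\le f_*$, and $n=O(m^3/f_*)$ because $f_*<8m$. Now (5) gives $\Omega(\kappa L_*f_*)$, which suffices in this range. ∎

### Proof of Theorem 5

Fix $i$ and the other variables. Imagine the tallies for all possible pilot rounds drawn in advance. There are at most $1+2\log_2L\le3L$ rounds. Let $\mathcal G$ be the event that $|\sqrt{s_u}-\sqrt{tW_u}|\le\sqrt\Lambda$ for every value and every round.

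The Poisson Chernoff bound, together with $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, gives
$$\Pr(\mathcal G^c)\le6DLe^{-\Lambda}=1/(2L^2).$$
On $\mathcal G$ we have $W_u^-\le W_u\le W_u^+$. So the pilot ends with $t\ge\max_uW_u$, and if it settles on $c$, then
$$1-p(c)\le De^{-\Lambda}\le L^{-2}. \tag{6}$$

Condition on the pilot, whose law does not depend on $x_i$. Let $\mathbf E_0$ denote expectation over independent $s_u\sim\mathrm{Poisson}(tW_u)$. If $x_i=u$, the counts in step 4 have density $R_u=e^{-W_u}(1+1/t)^{s_u}$ relative to this law. The $R_u$ are independent, with $\mathbf E_0R_u=1$ and $\mathbf E_0R_u^2=e^{W_u/t}$. For $v\ne u$, the transition probability is
$$P(u,v)=\varepsilon_u\varepsilon_v\,p(v)\;\mathbf E_0\!\left[\frac{R_uR_v}{\sum_y\varepsilon_yp(y)R_y}\right].$$
Thus $p(u)P(u,v)$ is symmetric, which proves reversibility.

Jensen's inequality, applied to the probability measure with density $R_uR_v$, shows that on $\mathcal G$,
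$$P(u,v)\ge\frac{\varepsilon_u\varepsilon_v\,p(v)}{e\sum_y\varepsilon_yp(y)}\ge\frac{p(v)}{2e}.$$
In the settled case, the last step uses $\varepsilon_u\varepsilon_v\ge L^{-2}$ and (6). Since $\Pr(\mathcal G)\ge1/2$, the transition bound follows. Comparing Dirichlet forms gives the bound on the spectral gap. ∎

### Proof of Theorem 6

Add a vertex $0$ as in Section 2, so that $\pi_0(x)\propto\exp(\sum_{i<j}w_{ij}\mathbf 1[x_i=x_j])$. The events and bounds used below are invariant under permuting the $D$ values, so we may work under $\pi_0$.

For a variable $i$, let $W^*=\max_uW_u$, and let $d$ be the difference between the two largest $W_u$. Define
$$m_i=W_{x_i}-L_i/D,\qquad H_i=\Lambda+(m_i)_+ .$$

We will use the following form of the Edwards–Sokal expansion [4]. Fix $U\subseteq\{1,\dots,n\}$, and expand $e^{w\mathbf 1[x_j=x_k]}=1+(e^w-1)\mathbf 1[x_j=x_k]$ on every edge disjoint from $U$. This writes $\pi_0$ as a mixture over partitions of $V\setminus U$ into clusters. Given the partition, each cluster $Q$ has a single value, and only the edges touching $U$ contribute energy. Write $w_{iQ}=\sum_{j\in Q}w_{ij}$.

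**Step 1: the cost in a given state.** Let $t_*$ be the last value of $t$ reached by doubling, so that $1\le t_*L_i\le2L^2$. Whether a round is reached depends only on earlier rounds, so the pilot takes expected time $O(\mathbf E[t_*L_i])$.

If the pilot does not settle, then $t_*\ge1$, and steps 4 and 5 take expected time $O(t_*L_i)$. If it settles on $c$, they take expected time $O(1+L^2\mathbf 1[x_i\ne c])$. In equilibrium, $x_i$ has law $p$ given the other variables and the pilot. By (6) and the bound on $\Pr(\mathcal G^c)$, this last term has mean $O(1)$. It remains to bound the mean of $t_*L_i$, and here we may ignore events of probability $O(L^{-2})$.

On $\mathcal G$,
$$|W_u^\pm-W_u|\le4\sqrt{W^*\Lambda/t}+4\Lambda/t,\qquad W_u^+\le2W^*+8\Lambda/t.$$
By the second bound, the loop ends once $t\ge2W^*+8\Lambda$. If $d\ge2\Lambda$, it also ends once $t\ge1024\Lambda W^*/d^2$, because every error is then at most $d/4$. Hence on $\mathcal G$,
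$$t_*L_i=O\Big(1+\frac{\Lambda^2L_i(W^*+\Lambda)}{(\Lambda+d)^2}\Big). \tag{7}$$

**Step 2: two values are close only if all are.** Apply the expansion with $U=\{i\}$, and condition on the partition and on $x_i$. The clusters are then independent. Cluster $Q$ takes the value $x_i$ with weight $e^w$, where $w=w_{iQ}$, and each other value with weight $1$.

Put $\Gamma_u=W_{x_i}-W_u$. For $u,v\ne x_i$, we claim that $\mathbf E\,e^{\Gamma_v/4-\Gamma_u/2}\le1$. The factor contributed by $Q$ is
$$\frac{e^{3w/4}+e^{w/2}+e^{-w/4}+D-3}{e^w+D-1}\quad(u\ne v),\qquad\frac{e^{3w/4}+e^{w/4}+D-2}{e^w+D-1}\quad(u=v).$$
Both are at most $1$, by comparing Taylor coefficients in $w\ge0$.

So, outside an event of probability at most $D^2e^{-2\Lambda}\le L^{-2}$, we have $\Gamma_v\le2\Gamma_u+8\Lambda$ for all $u,v\ne x_i$. Taking $u=v$ gives $\Gamma_v\ge-8\Lambda$. Since $\min_{u\ne x_i}\Gamma_u\le d$, we also get $\Gamma_v\le2d+8\Lambda$. It follows that
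$$W^*\le L_i/D+m_i+8\Lambda,\qquad m_i=\frac1D\sum_v\Gamma_v\le2d+8\Lambda.$$
Thus $H_i=O(\Lambda+d)$, and (7) becomes
$$t_*L_i=O\Big(1+\Lambda^2\frac{L_i}{H_i}+\Lambda^2\frac{L_i^2}{DH_i^2}\Big). \tag{8}$$
We show that each of the two fractions has expected sum $O(n)$ over $i$.

**Step 3: the first fraction.** Let $v_i=L_i-W_{x_i}$. If $v_i\le L_i/4$, then $m_i\ge L_i/4$. So in all cases $L_i/H_i\le4+4v_i/\Lambda$. As in part (d) of the proof of Theorem 3, the expected weight of the unsatisfied edges is at most the entropy of $\pi_0$. Hence $\mathbf E\sum_iv_i\le2N\log D\le2N\Lambda$, and $\mathbf E\sum_iL_i/H_i=O(n)$.

**Step 4: a joint bound.** Let $U\subseteq\{1,\dots,n\}$ have size $k$, and put $S=\sum_{i\in U}L_i$. We claim that
$$\mathbf E\exp\Big(-\tfrac12\sum_{i\in U}m_i\Big)\le D^k\exp\Big(-\frac{\min(S,S^2/N)}{64D}\Big). \tag{9}$$
Condition on the partition of $V\setminus U$. For values $\sigma$ on $U$ and $\tau$ on the clusters, set
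$$X_\sigma=\sum_{i\in U,\,Q}w_{iQ}\big(\mathbf 1[\sigma_i=\tau_Q]-\tfrac1D\big),\qquad I_\sigma=\sum_{\substack{i<j\\ i,j\in U}}w_{ij}\big(\mathbf 1[\sigma_i=\sigma_j]-\tfrac1D\big).$$
Then $\sum_{i\in U}m_i=X_\sigma+2I_\sigma$. With $\mathbf E_\tau$ the uniform average over $\tau$, the conditional expectation in (9) equals
$$\frac{\sum_\sigma\mathbf E_\tau e^{X_\sigma/2}}{\sum_\sigma e^{I_\sigma}\mathbf E_\tau e^{X_\sigma}}.$$

Let $t_Q=\sum_{i\in U}w_{iQ}$ and $\eta(t)=\log(1+(e^t-1)/D)-t/D$. Because $e^t-1$ is superadditive, $\mathbf E_\tau e^{X_\sigma}\le\exp\sum_Q\eta(t_Q)$, with equality for constant $\sigma$. Apply Cauchy–Schwarz in the numerator, and keep one constant $\sigma$ in the denominator. With $S'=\sum_Qt_Q$, a constant $\sigma$ has $I_\sigma\ge(S-S')/4$. So the ratio is at most
$$D^k\exp\Big(-\tfrac12\sum_Q\eta(t_Q)-\tfrac14(S-S')\Big).$$

The function $\eta$ is convex, with $\eta(0)=\eta'(0)=0$ and $\eta''\ge1/(4D)$ on $[0,1]$. Hence $\eta(t)\ge\min(t,t^2)/(8D)$. There are at most $N$ clusters, so Jensen's inequality gives $\sum_Q\eta(t_Q)\ge N\eta(S'/N)$. Treating the cases $S'\ge S/2$ and $S'<S/2$ separately yields (9).

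**Step 5: the second fraction.** Fix $H\ge\Lambda$ and $128DH\le\ell\le L$. Let $Z$ count the indices $i\ge1$ with $L_i\ge\ell$ and $m_i\le H$, and put $k=\lceil128NDH/\ell^2\rceil$.

For any $k$ indices with $L_i\ge\ell$, the right side of (9) is at most $D^ke^{-2kH}$. There are at most $(eN/k)^k\le(L^2/D)^k$ such sets. Markov's inequality and a union bound give
$$\Pr(Z\ge k)\le\big(L^2e^{-3H/2}\big)^k\le L^{-2}.$$
Therefore $\mathbf EZ\le k-1+N/L^2=O(NDH/\ell^2)$.

Indices with $L_i\le512DH_i$ satisfy $L_i^2/(DH_i^2)\le512L_i/H_i$, and Step 3 covers them. Group the others by $L_i\in[\ell,2\ell)$ and $H_i\in(H/2,H]$, where $\ell$ and $H/\Lambda$ range over $1,2,4,\dots$. Each nonempty group has $\ell\ge128DH$, so it contributes at most
$$\frac{16\ell^2}{DH^2}\,\mathbf EZ=O(N/H)$$
in expectation. Summing over $H$ gives $O(N/\Lambda)$, and there are $O(\Lambda)$ values of $\ell$. Hence $\mathbf E\sum_iL_i^2/(DH_i^2)=O(n)$.

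Averaging (8) over $i$ now gives equilibrium cost $O(\Lambda^2)=O(\log^2(DL))$. ∎
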